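\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pex}{p_{\mathrm{ex}}}
\newcommand{\mf}{m_{\mathrm{full}}}
\newcommand{\mg}{m_{\mathrm{graph}}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of the Agreement Graph\\ in Extracting Experts from a Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawase, Kuroki, and Miyauchi extract experts from a crowd by mining the agreement graph, whose weights count how often two workers give the same answer.
We determine how much this reduction to a graph can cost in their model of equally accurate experts and uniform guessers.
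Consider exact extraction when at most half of the workers are experts, the parameters are known, and running time is unrestricted.
With $s$ candidate answers per question, the number of questions from which the graph always suffices exceeds the number needed with the full answers by a worst-case factor of $\Theta(s/\log s)$.
The lower bound holds for every algorithm that reads only the graph.
In our example, $\Theta(s\log s)$ experts of accuracy about $2/s$ are hidden among $s^{5/4}$ workers.
With the full answers, $\Theta(s\log s)$ questions suffice to find the experts and to answer each question correctly with high probability.
Yet for every number of questions between $s^{13/8}$ and a constant times $s^2$, any vote guided by the graph is wrong with probability $1-o(1)$ as $s\to\infty$.
\end{abstract}

\section{Introduction}
A requester who posts difficult multiple-choice questions may receive a few informed answers and a great many guesses.
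The informed workers can be recognized without knowing the correct answers, because they agree with one another more often than chance predicts.

Kawase, Kuroki, and Miyauchi~\cite{KKM} turned this observation into a graph mining problem.
They record, for each pair of workers, the number of questions on which the two agree.
From this \emph{agreement graph} they compute a dense subgraph, the \emph{expert core}, and a reliability ordering of the workers.
Their rules \textsf{Ex-MV} and \textsf{Top-2} then decide each question by a vote that uses the core or the ordering.
Suppose that there are $n$ workers and $s$ candidate answers, and that experts are correct with probability $\pex$.
They prove that $2n^4\log(n^2/\epsilon)/(\pex-1/s)^4$ questions keep all non-experts out of the core with probability $1-\epsilon$.

One can try to improve this guarantee by a sharper analysis, by other edge weights, or by another mining algorithm.
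All such improvements keep the first step, which replaces the answers with the graph, and this step discards information.
In the left half of Table~\ref{table:same}, three workers are unanimous on one question.
In the right half, no three workers ever agree.
The two halves have the same agreement graph.

\begin{table}[h]
\caption{Two sets of answers in which every pair of workers agrees exactly once.}\label{table:same}
\centering
\begin{tabular}{c|ccc}
&$q_1$&$q_2$&$q_3$\\\hline
$w_1$&A&A&A\\
$w_2$&A&B&B\\
$w_3$&A&C&C
\end{tabular}
\qquad\qquad
\begin{tabular}{c|ccc}
&$q_1$&$q_2$&$q_3$\\\hline
$w_1$&A&A&B\\
$w_2$&A&B&A\\
$w_3$&B&A&A
\end{tabular}
\end{table}

It is not clear that this loss matters for random answers.
The expected graph determines the set of experts, and for binary questions pairwise agreements already give a minimax optimal estimator of reliability~\cite{BC}.
We show that the loss does matter when there are many candidate answers, and we find its worst-case size.

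\subsection{Our Contribution}
We work in the model of~\cite{KKM}, with known parameters and no limit on running time. There are three results.
\begin{enumerate}
\item A lower bound for all algorithms that read only the agreement graph gives an example in which the graph needs almost quadratically more questions than the answers do.
\item When at most half of the workers are experts, the worst-case ratio between the two numbers of questions is $\Theta(s/\log s)$.
\item In a second example, in which most workers are experts, a ratio of $s^{1-\alpha}$ remains for any fixed $\alpha>0$ even if the graph algorithm may choose the number of questions.
\end{enumerate}

\paragraph{First result.}
Let $s$ be large, and hide $k=\Theta(s\log s)$ experts of accuracy about $2/s$ among $n=\lfloor s^{5/4}\rfloor$ workers.
With the full answers, $\Theta(s\log s)$ questions are necessary and sufficient for extracting the experts.
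With the graph, the threshold is $\Theta(s^2)$.
For $s^{13/8}\le m\le cs^2$ questions, any $k$ workers selected from the graph include only $o(k)$ experts in expectation.
In the same range, any rule that decides a question from the graph and the answers to that question has accuracy $o(1)$, although accuracy $1-o(1)$ is achievable (Theorems~\ref{thm:graphlower}, \ref{thm:fullupper}, and~\ref{thm:price}).

The reason for the gap can be seen by testing one worker when the other experts are known.
Their majority vote reveals the correct answers, so we only have to tell accuracy $2/s$ from accuracy $1/s$.
The graph instead offers the worker's total agreement with these experts, in which the correct answer is mixed with all of their wrong ones.
This total has a signal of about $mk/s^2$ against a noise of about $\sqrt{mk/s}$.
The main work is to show that the dependencies among the edge weights allow nothing substantially better.

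\paragraph{Second result.}
Up to a constant factor, the example is the worst possible.
Whenever $2\le k\le n/2$, and for every $\pex>1/s$, a size-constrained variant of the core needs only $O(s/\log s)$ times the optimal number of questions (Theorems~\ref{thm:graphupper}--\ref{thm:price}).
For fixed $s$, the graph therefore costs only a constant factor.
This variant uses exhaustive search.
The gap itself does not depend on exhaustive search, since for $n=2k$ a polynomial-time algorithm on the answers achieves it.

\paragraph{Third result.}
An algorithm that sees only the graph cannot discard questions, so its success need not be monotone in their number.
The first two results, like the guarantee in~\cite{KKM}, concern the number of questions from which an algorithm always succeeds.
Theorem~\ref{thm:allm} gives an example in which $s^{1+\alpha}$ questions suffice for a polynomial-time algorithm, whereas the graph fails for \emph{every} $m\le cs^2$.

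\subsection{Related Work}
The model is a special case of the one-coin Dawid--Skene model~\cite{DS} and is close to the spammer--hammer model~\cite{KOS}.
Pairwise agreements underlie the estimators of Dalvi et al.~\cite{DDKR} and the one-coin initialization of Zhang et al.~\cite{ZCZJ}.
Bonald and Combes~\cite{BC} showed that they suffice for minimax optimal estimation with binary labels, with no EM phase, and asked whether that phase can also be dropped for more labels.
We study extraction, not estimation, but our results show that for this task agreement counts alone are not optimal uniformly in $s$.
The lower bounds in~\cite{BC,GZ,ZCZJ} apply to the full answers, and we know of no earlier one that separates the agreement graph from them.
The hyper-question method of Li et al.~\cite{LBK} reads more than the graph.

The agreement graph is the weighted projection of a hypergraph whose edges are the groups of workers sharing an answer.
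Inference from such projections has been studied for block models~\cite{GJ} and planted cliques~\cite{AV}, and sufficiently sparse random hypergraphs can be reconstructed from their projections~\cite{BGP}.
The closest technical work is that of Brennan, Bresler, and Nagaraj~\cite{BBN}.
They show that the intersection sizes of $n$ sparse random subsets of a $d$-element set are asymptotically independent when $d\gg n^3$.
Our examples have $d=ms\ll n^3$, outside that range, and we compare only one row of the graph with independent variables.

Exposing one row of a Gram matrix at a time is an idea used by Bubeck and Ganguly~\cite{BG}.
The truncated second moment method and the Krawtchouk expansion are standard, and our integral form of the latter is the completeness relation for spin coherent states.
A factor of order $s/\log s$ also separates the Kesten--Stigum and information-theoretic thresholds in block models with $s$ communities~\cite{BMNN}.
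That gap is believed to be computational, whereas ours is a loss of information.

\section{Model}\label{sec:model}
There is a set $\cW$ of $n$ workers and a set $\cQ$ of $m$ questions, each with the candidate answers $\{1,\dots,s\}$, where $s\ge2$.
The correct answers $a_q$ are independent and uniform.
Independently of them, the set of experts $\cE$ is a uniform $k$-subset of $\cW$, where $2\le k<n$.
Given these, the answers $l_{wq}$ are independent.
A non-expert answers uniformly at random.
An expert gives $a_q$ with probability $\lambda\in(0,1]$ and otherwise answers uniformly at random.
This is the model of~\cite{KKM} with $n_{\mathrm{ex}}=k$ and $\pex=\lambda+(1-\lambda)/s$.
Our upper bounds hold for every fixed $\cE$ and $(a_q)$, so the random choice is needed only for the lower bounds.
We write
\[
\kappa=k\lambda^2s,\qquad \mu=\lambda^2(1-1/s).
\]
Two experts agree on a question with probability $1/s+\mu$, and any other pair agrees with probability $1/s$.

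The \emph{agreement graph} has the weights $\tau(u,v)=|\{q\in\cQ: l_{uq}=l_{vq}\}|$.
Algorithms know $(n,m,k,s,\lambda)$ and may be randomized.
A \emph{graph algorithm} receives only $\tau$.
An aggregation rule is \emph{graph-guided} if its output $z_q$ for question $q$ depends only on $\tau$ and $(l_{wq})_{w\in\cW}$.
The expert core and the peeling order are computed by graph algorithms.
Majority voting, \textsf{Ex-MV}, \textsf{Top-2}, and all votes with weights computed from $\tau$ are graph-guided.
The rules \textsf{Ex-GLAD} and \textsf{Ex-Hyper-MV} of~\cite{KKM} are not, because they return to the answers to the other questions.

An algorithm \emph{succeeds} if it outputs exactly $\cE$ with probability at least $0.9$.
For given $(n,k,s,\lambda)$, let $\mf$ be the least $M$ such that, for every $m\ge M$, some algorithm succeeds.
Define $\mg$ in the same way with graph algorithms. Clearly $\mg\ge\mf$.
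All logarithms are natural.

\section{Algorithms}\label{sec:algorithms}
We use one algorithm for each kind of input.
For $S\subseteq\cW$, let $N_{qb}(S)$ be the number of workers in $S$ who give the answer $b$ to question $q$.
The majority vote of $S$ is an answer that maximizes this number.

\subsection{Extraction from the Answers}
Algorithm~\ref{alg:consensus} looks for a group with a strong consensus, and then uses the group's votes on fresh questions to grade every worker.
It runs in polynomial time if $k\ge n/2$.
The constant $C_0$ is fixed in the proof of Theorem~\ref{thm:fullupper}.

\begin{algorithm}[h]
\caption{Consensus search}\label{alg:consensus}
Take disjoint $\cQ_1,\cQ_2\subseteq\cQ$, each of size $m_0=\lceil C_0\log n/(\lambda^2s)\rceil$\;
If $k\ge n/2$, let $S=\cW$; otherwise let $S$ be a $k$-set maximizing $\sum_{q\in\cQ_1}\max_bN_{qb}(S)$\;
For $q\in\cQ_2$, let $b_q$ be the majority vote of $S$\;
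Let $\widehat\cE$ consist of the $k$ workers who agree most often with $(b_q)_{q\in\cQ_2}$\;
\Return $\widehat\cE$ and, for each $q\in\cQ$, the majority vote $z_q$ of $\widehat\cE$\;
\end{algorithm}

\subsection{Extraction from the Graph}
Like the expert core, Algorithm~\ref{alg:core} asks for a large minimum degree.
It uses centered weights and prescribes the size of the set.

\begin{algorithm}[h]
\caption{Size-constrained core}\label{alg:core}
Let $w(u,v)=\tau(u,v)-m/s$ for all $u\ne v$\;
\Return any $k$-set $S$ with $\sum_{v\in S\setminus\{u\}}w(u,v)\ge\frac34(k-1)m\mu$ for all $u\in S$, if one exists\;
\end{algorithm}

\section{Theoretical Results}\label{sec:results}
All proofs are in Appendix~\ref{sec:proofs}.
We begin with the lower bound for the graph.

\begin{theorem}\label{thm:graphlower}
For every $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and $n_\epsilon$ with the following property.
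Let $n\ge n_\epsilon$ and $\delta=n^{-\epsilon/20}$, and suppose that
\begin{equation}\label{eq:H}
n^\epsilon\le s\le k\le n-n^\epsilon,\qquad \lambda\le\frac1s,\qquad n\lambda^2\le n^{-\epsilon},\qquad
\frac{n^{2+\epsilon}}{s}\le m\le\frac{c_\epsilon\log n}{\kappa\lambda^2}.
\end{equation}
\begin{enumerate}
\item[(i)] Every graph algorithm outputs $\cE$ with probability at most $\delta$.
\item[(ii)] If $k\le n^{1-\epsilon}$, then every graph algorithm whose output $\widehat\cE$ has at most $n^{1-\epsilon}$ elements satisfies $\E|\widehat\cE\cap\cE|\le\delta k$.
\item[(iii)] If $k\le n^{1-\epsilon}$, then every graph-guided rule satisfies $\Pr[z_q=a_q]\le1/s+\sqrt{\kappa\delta}$ for all $q\in\cQ$.
\end{enumerate}
\end{theorem}

With the full answers, the factor $\kappa$ in the last denominator can be replaced by $s$ once $\kappa$ is logarithmic in $n$.

\begin{theorem}\label{thm:fullupper}
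There is an absolute constant $C$ such that the following holds.
If $s\le n$, $\lambda\le1/s$, $\kappa\ge C\log n$, and $m\ge C\log n/(\lambda^2s)$, then Algorithm~\ref{alg:consensus} satisfies
$\Pr[\widehat\cE=\cE\text{ and }z_q=a_q]\ge1-n^{-3}$ for all $q\in\cQ$.
\end{theorem}

To show that no larger gap is possible, we need the two opposite bounds.

\begin{theorem}\label{thm:graphupper}
There are absolute constants $C$ and $s_0$ such that the following holds.
Let $\beta=\frac14\log s$ if
\begin{equation}\label{eq:R}
s\ge s_0,\qquad \lambda s\le\log^2s,\qquad \kappa\ge\tfrac14\log s,
\end{equation}
and let $\beta=\min\{\kappa,1\}$ otherwise.
Then Algorithm~\ref{alg:core} succeeds whenever $m\ge C\log n/(\beta\lambda^2)$.
\end{theorem}

\begin{theorem}\label{thm:fulllower}
Let $k\le n-2$. If some algorithm succeeds, then $m\ge\log(n-k+1)/(4I)$.
Here $I$ may be taken to be $\lambda^2s$ or $\pex\log(\pex s)$, and also $\lambda^2e^\kappa(e^\kappa-1)$ if $\lambda\le1/2$.
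\end{theorem}

The four bounds together give the main theorem.

\begin{theorem}\label{thm:price}
There are absolute constants $c,C>0$ such that, for every $s\ge2$,
\[
c\,\frac{s}{\log s}\ \le\ \sup_{2\le k\le n/2,\ \ 0<\lambda\le1}\ \frac{\mg}{\mf}\ \le\ C\,\frac{s}{\log s}.
\]
Moreover, there is an absolute constant $C_1$ such that, as $s\to\infty$, the parameters $\lambda=1/s$, $k=\lceil C_1s\log s\rceil$, and $2k\le n\le s^{5/4}$ give $\mf=\Theta(s\log s)$ and $\mg=\Theta(s^2)$.
If in addition $n=\lfloor s^{5/4}\rfloor$ and $s^{13/8}\le m\le cs^2$, then every graph-guided rule has accuracy $o(1)$, while Algorithm~\ref{alg:consensus} has accuracy $1-o(1)$.
\end{theorem}

This theorem does not exclude a successful graph algorithm at some $m$ between $\mf$ and $s^{13/8}$.
The last example has a slightly smaller gap and leaves no such interval.

\begin{theorem}\label{thm:allm}
For every $\alpha\in(0,1)$ there is $c>0$ such that, for all sufficiently large $s$, the following holds with $\lambda=1/s$, some $k=\Theta(s\log s)$, and $n=k+s$.
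A polynomial-time algorithm succeeds for every $m\ge s^{1+\alpha}$, and no graph algorithm succeeds for any $m\le cs^2$.
\end{theorem}

\section{Conclusion}
For exact extraction with at most half of the workers being experts, replacing the answers by the agreement graph costs a factor of $\Theta(s/\log s)$ in the worst case.
No choice of edge weights or mining algorithm can recover this factor.
For a bounded number of candidates, on the other hand, the graph of Kawase, Kuroki, and Miyauchi is optimal up to a constant.

Our examples use many candidates and individually weak experts, and we make no claim about the size of the loss on real datasets.
Two questions remain open.
One is whether the condition $m\ge n^{2+\epsilon}/s$ in Theorem~\ref{thm:graphlower} can be relaxed to $m\ge n^{1+\epsilon}$.
The other is the worst-case ratio when both kinds of algorithm must run in polynomial time.

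\appendix
\section{Omitted Proofs}\label{sec:proofs}
Below, $c$ and $C$ denote positive absolute constants that may change from line to line.
We use the inequalities of Hoeffding, Chernoff, Pinsker, and Fano, the bound $\mathrm{KL}\le\chi^2$, and the following two results.

\begin{theorem}[Bernstein's inequality]
Let $X_i$ be independent, with $X_i-\E X_i\le M$ and $\sum_i\E X_i^2\le V$. Then, for $t>0$,
\[
\Pr\Bigl[\sum_i(X_i-\E X_i)\ge t\Bigr]\le\exp\Bigl(-\frac{t^2}{2V+2Mt/3}\Bigr).
\]
\end{theorem}

\begin{theorem}[{Matrix Chernoff bound~\cite[Theorem~5.1.1]{Tropp}}]
Let $\Gamma$ be a sum of independent positive semidefinite $k\times k$ matrices, each of operator norm at most $M$.
Then $\E\|\Gamma\|\le2\|\E\Gamma\|+M\log k$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:graphlower}}
Throughout this subsection, $n$ is large in terms of $\epsilon$, so that in particular $s\ge100$, and $c_\epsilon\le1$.
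The key lemma says that the graph reveals little about any one worker.

\begin{lemma}\label{lem:one}
Fix the correct answers, a worker $u$, and a set $\cE'$ of $k-1$ other workers.
Let $P_1$ be the model with expert set $\cE'\cup\{u\}$, and $P_0$ the model with expert set $\cE'$.
Assume \eqref{eq:H} with $c_\epsilon$ sufficiently small, where the lower bound on $m$ may be halved.
Then every $[0,1]$-valued function $f$ of the graph satisfies
\[
\E_{P_1}f\le Cn^{\epsilon/16}\bigl(\E_{P_0}f+n^{-\epsilon/4}\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We treat $P\in\{P_0,P_1\}$ simultaneously.
Put $\lambda_v=\lambda$ if $v$ is an expert under $P$, and $\lambda_v=0$ otherwise.
Let $\Lambda=m\kappa\lambda_u^2$, which is $0$ under $P_0$ and at most $c_\epsilon\log n$ under $P_1$.
Note that $m\ge n^{1+\epsilon}/2\ge 8n$.

Let $x$ be the answer vector of $u$, let $Y=(y_v)_{v\ne u}$ collect the other answer vectors, and let $R_v=\tau(x,y_v)$ be the number of agreements between $x$ and $y_v$.
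The graph is a function of $(Y,R)$, so we may regard $f$ as a function of $(Y,R)$, extended by zero where it is undefined.
Let $\bin$ be the probability mass function of $\mathrm{Bin}(m,1/s)$.
Under the reference measure $Q$, the array $Y$ has the same law as under $P$, and the $R_v$ are independent of $Y$ and of each other, with law $\bin$.
This measure is the same for $P_0$ and $P_1$.

Put $\sigma=\sqrt{s-1}$, and let $\phi(b,b')$ equal $\sigma$ if $b=b'$ and $-1/\sigma$ otherwise.
Then $\phi^2=1+(\sigma-1/\sigma)\phi$.
For a uniform answer $y$, we have $\E\phi(b,y)=0$ and $\E\phi(b,y)\phi(b',y)=\phi(b,b')/\sigma$.
Since $\lambda s\le1$, it follows that
\begin{equation}\label{eq:moments}
\E\phi(x_q,a_q)=\lambda_u\sigma,\qquad \E\phi(x_q,a_q)^2\le2.
\end{equation}

\emph{Step 1: truncation.}
Let $F(x)=\sum_q\phi(x_q,a_q)$ and $L=n^{\epsilon/4}$.
Call $x$ \emph{typical} if $|F(x)-\lambda_u\sigma m|\le L\sqrt m$.
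By Chebyshev's inequality, this fails with probability at most $2n^{-\epsilon/2}$.

Let $J=\{j:\bin(j)\ge m^{-5}\}$.
Under $P$, the variable $R_v$ is binomial with success probability $1/s+\lambda_u\lambda_v(1-1/s)$.
Its likelihood ratio with respect to $\bin$ has second moment at most $(1+\lambda^4s)^m\le\exp(\log n/k)\le2$.
Hence, by the Cauchy--Schwarz inequality,
$P[R_v\notin J]\le(2(m+1)m^{-5})^{1/2}\le2m^{-2}$.

Restrict $P$ to the event that $x$ is typical and all $R_v$ lie in $J$.
Let $\ell$ be the density, with respect to $Q$, of the resulting subprobability law of $(Y,R)$. Thus
\[
\ell(Y,r)=\E_x\Bigl[\one\{x\text{ typical}\}\prod_{v\ne u}\frac{\one\{\tau(x,y_v)=r_v\in J\}}{\bin(r_v)}\Bigr],
\qquad \E_Q\ell\ge1-Cn^{-\epsilon/2}.
\]
Let $x'$ be an independent copy of $x$. Since the $y_v$ are independent,
\begin{equation}\label{eq:second}
\E_Q\ell^2\le\E_{x,x'}\Bigl[\one\{x,x'\text{ typical}\}\prod_{v\ne u}\min\{K_v,m^5\}\Bigr],
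\qquad
K_v=\E_{y_v}\frac{\one\{\tau(x,y_v)=\tau(x',y_v)\}}{\bin(\tau(x,y_v))}.
\end{equation}

\emph{Step 2: a bound on one factor.}
Let $\omega,\omega'\in\{\sigma,-1/\sigma\}^m$ have $j$ and $j'$ entries equal to $\sigma$, respectively.
Let $e_r$ be the $r$th elementary symmetric polynomial.
If the entries of $\omega$ are independent and equal $\sigma$ with probability $1/s$, then they have mean $0$ and variance $1$.
So the $m+1$ functions $\binom mr^{-1/2}e_r(\omega)$, which depend only on $j$, form an orthonormal basis of $L^2(\bin)$.
This gives the first equality in
\begin{align*}
\frac{\one\{j=j'\}}{\bin(j)}
&=\sum_{r=0}^m\binom mr^{-1}e_r(\omega)e_r(\omega')\\
&=(m+1)\int_0^1\!\!\int_0^{2\pi}\prod_q\bigl(\sqrt{1-t}+\sqrt t\,e^{\ii\theta}\omega_q\bigr)\bigl(\sqrt{1-t}+\sqrt t\,e^{-\ii\theta}\omega'_q\bigr)\frac{d\theta}{2\pi}\,dt.
\end{align*}
The second equality follows by expanding the product and using $(m+1)\int_0^1t^r(1-t)^{m-r}dt=\binom mr^{-1}$.

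Substitute $\omega_q=\phi(x_q,y_{vq})$ and $\omega'_q=\phi(x'_q,y_{vq})$, and average over the independent coordinates of $y_v$. We obtain
\[
K_v=(m+1)\int_0^1\!\!\int_0^{2\pi}\prod_qg_q\,\frac{d\theta}{2\pi}\,dt,
\qquad
g_q=1-t+t\rho_q+\sqrt{t(1-t)}\,\bigl(e^{\ii\theta}d_q+e^{-\ii\theta}d'_q\bigr),
\]
where
\[
d_q=\lambda_v\phi(x_q,a_q),\qquad d'_q=\lambda_v\phi(x'_q,a_q),\qquad
\rho_q=(1-\lambda_v)\frac{\phi(x_q,x'_q)}{\sigma}+\lambda_v\phi(x_q,a_q)\phi(x'_q,a_q).
\]
As $\lambda s\le1$, we have $-2/(s-1)\le\rho_q\le2$, so $\frac58(1-\rho_q)^2\le\frac23$.
The inequality $(A+B)^2\le\frac54A^2+5B^2$ now gives
\[
\tfrac12|g_q-1|^2\le\tfrac23t^2+5t(d_q^2+d_q'^2).
\]
Every complex number $g$ satisfies $|g|\le\exp(\mathrm{Re}(g-1)+\frac12|g-1|^2)$, and the average of $e^{z\cos\theta}$ over $\theta$ is at most $e^{z^2/4}$ for real $z$.
Therefore
\[
K_v\le(m+1)\int_0^1\exp\bigl(-(1-\xi_v)mt+\tfrac23mt^2\bigr)dt,
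\]
where
\[
m\xi_v=\Bigl|\sum_q\rho_q\Bigr|+5\sum_q(d_q^2+d_q'^2)+\frac14\Bigl(\sum_q(d_q+d'_q)\Bigr)^2.
\]
Suppose that $\xi_v\le1/6$.
Since $e^z\le1+ze^z$, the integrand is at most $e^{-(1-\xi_v)mt}+\frac23mt^2e^{-mt/6}$. Hence
\begin{equation}\label{eq:K}
K_v\le\Bigl(1+\frac1m\Bigr)\Bigl(\frac1{1-\xi_v}+\frac{288}m\Bigr)\le\exp\Bigl(2\xi_v+\frac{300}m\Bigr).
\end{equation}

\emph{Step 3: the product.}
Define
\[
X=\frac1{m\sigma}\sum_q\phi(x_q,x'_q),\qquad X'=\frac\lambda m\sum_q\phi(x_q,a_q)\phi(x'_q,a_q).
\]
For typical $x$ and $v\in\cE'$, we have
\[
\frac1m\sum_qd_q^2\le\lambda^2\Bigl(1+\frac{\sigma|F(x)|}m\Bigr)\le\lambda^2(2+L),
\qquad
\frac1m\Bigl(\sum_qd_q\Bigr)^2\le2m\lambda^2\lambda_u^2s+2\lambda^2L^2.
\]
For $v\notin\cE'$ all $d_q$ vanish.
Also $k\lambda^2L^2\le n^{-\epsilon/2}$.
Thus, for typical $x$ and $x'$,
\[
\xi_v\le|X|+|X'|+\zeta\,\one\{v\in\cE'\},\qquad\text{where }\ \zeta=C(\Lambda+n^{-\epsilon/2})/k=o(1).
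\]

Each of $X$ and $X'$ is an average of $m$ independent variables in $[-1,1]$.
For $X$, these have mean $\lambda_u^2$ and second moment at most $1/s+\lambda^2+(s-1)^{-2}$.
For $X'$, by \eqref{eq:moments}, they have mean $\lambda\lambda_u^2\sigma^2$ and second moment at most $4\lambda^2$.
In both cases the mean lies in $[0,\lambda^2]$ and the second moment is at most $2/s$.

By Hoeffding's inequality, the event $|X|+|X'|>1/7$ has probability at most $4e^{-cm}$.
Its contribution to \eqref{eq:second} is at most $4e^{-cm}m^{5n}\le1/n$, because $n\log m=o(m)$.
Outside this event, \eqref{eq:K} applies to every $v$.
The product in \eqref{eq:second} is then at most $\exp(Z+2k\zeta+300n/m)$, where $Z=2n(|X|+|X'|)$.
We have
\[
\E Z^2\le C\Bigl(n^2\lambda^4+\frac{n^2}{ms}\Bigr)\le Cn^{-\epsilon}.
\]
Since $e^z\le1+z+z^2$ for $z\le1$, we also have
$\E e^{\pm8nX}\le\exp(8n\lambda^2+128n^2/(ms))\le2$, and likewise for $X'$.
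By the Cauchy--Schwarz inequality, $\E e^{2Z}\le4$, and then $\E e^Z\le1+\E[Ze^Z]\le1+Cn^{-\epsilon/2}$.
Altogether,
\begin{equation}\label{eq:ell}
\E_Q\ell^2\le e^{C\Lambda}\bigl(1+Cn^{-\epsilon/2}\bigr).
\end{equation}

\emph{Step 4: comparison.}
For $P_0$ we have $\Lambda=0$, so Step~1 and \eqref{eq:ell} give $\E_Q(\ell-1)^2\le Cn^{-\epsilon/2}$. Therefore
\[
\E_Qf\le\E_Q[\ell f]+\E_Q|\ell-1|\le\E_{P_0}f+Cn^{-\epsilon/4}.
\]
For $P_1$, the same two bounds give
\[
\E_{P_1}f\le\E_Q[\ell f]+Cn^{-\epsilon/2}\le Ce^{C\Lambda}(\E_Qf)^{1/2}+Cn^{-\epsilon/2}.
\]
Choosing $c_\epsilon$ so that $e^{C\Lambda}\le n^{\epsilon/16}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphlower}]
Generate $\cE$ as $\cE'\cup\{u\}$, where $\cE'$ is a uniform $(k-1)$-set and $u$ is uniform outside $\cE'$.
The bound in Lemma~\ref{lem:one} is concave in $\E_{P_0}f$, so it can be averaged over $\cE'$, $u$, and the correct answers.
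Thus, if the average of $\E_{P_0}f$ is at most $2n^{-\epsilon}$, then the average of $\E_{P_1}f$ is at most $Cn^{-\epsilon/16}\le\delta/2$.

For (i), let $f$ be the probability, given the graph, that the output is $\cE'\cup\{u\}$.
The measure $P_0$ does not depend on $u$, so the average of $\E_{P_0}f$ is at most $1/(n-k+1)\le n^{-\epsilon}$.

For (ii), let $f$ be the probability, given the graph, that $u\in\widehat\cE$.
The average of $\E_{P_0}f$ is at most $n^{1-\epsilon}/(n-k+1)\le2n^{-\epsilon}$, and the average of $\E_{P_1}f$ is $\E|\widehat\cE\cap\cE|/k$.

For (iii), number the workers $1,\dots,n$, and write $l=(l_1,\dots,l_n)$ for their answers to $q$.
Let $G$ be the agreement graph of the other $m-1$ questions.
Let $\widehat\cE$ be a $k$-set drawn from the posterior law of $\cE$ given $(G,a_q,l)$.
We claim that $\E|\widehat\cE\cap\cE|\le\delta k$.
Since $\pex\le2/s$, the probability $P_1[u\in\widehat\cE]$ is at most twice its value in the model in which $u$ guesses on $q$ and is an expert on the other questions.
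In that model and in $P_0$, for fixed correct answers, $l$ has the same law and is independent of $G$.
We may therefore average over $l$ to obtain a function $f$ of $G$.
The argument for (ii), with $m-1$ questions, proves the claim.

Let $\nu_v=\Pr[v\in\cE\mid G,a_q,l_1,\dots,l_{v-1}]$.
Under this conditioning, $l_v$ equals $a_q$ with probability $\lambda\nu_v$ and is otherwise uniform.
Its $\chi^2$-divergence from the uniform law is $\lambda^2\nu_v^2(s-1)$.
Compare the law of $(G,a_q,l)$ with the law in which $l$ is replaced by an independent uniform vector.
By the chain rule and Jensen's inequality, the KL divergence is at most
\[
\lambda^2s\sum_v\E\nu_v^2\le\lambda^2s\sum_v\E\bigl[\Pr[v\in\cE\mid G,a_q,l]^2\bigr]=\lambda^2s\,\E|\widehat\cE\cap\cE|\le\kappa\delta.
\]
A graph-guided output $z_q$ depends only on $(G,l)$.
Under the second law, this pair is independent of $a_q$, so the output is correct with probability $1/s$.
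Pinsker's inequality gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fullupper}}
\begin{proof}
Take the constant in the theorem to be $4C_0$. For $C_0\ge1$, we then have $2m_0\le m$ and $m_0\le n$.
Put $g=\pex-1/s\in[\lambda/2,\lambda]$.
A worker gives any specified answer with probability at most $\pex\le2/s$.
By Bernstein's inequality, a sum of $N$ independent indicators of such events lies within $Ng/10$ of its mean, except with probability $2\exp(-cN\lambda^2s)$.
We apply this to lines 2--5 in turn.

First, at least half of $S$ are experts. This is clear if $k\ge n/2$.
Otherwise, the objective in line~2 is the maximum of $\sum_{q\in\cQ_1}N_{qb_q}(S)$ over all vectors $(b_q)$.
For a $k$-set with fewer than $k/2$ experts, each such sum has mean at most $km_0(1/s+g/2)$.
For $\cE$ with the correct answers, the mean is $km_0(1/s+g)$.
So the assertion fails with probability at most $2n^ks^{m_0}\exp(-ckm_0\lambda^2s)$.
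Here $km_0\lambda^2s\ge C_0\max\{k,m_0\}\log n$.

Second, the answers on $\cQ_2$ are independent of $S$ given $\cE$ and $(a_q)$.
On each such question, the expected number of votes from $S$ is at least $|S|(1/s+g/2)$ for the correct answer and at most $|S|/s$ for any other.
Thus $b_q=a_q$ throughout $\cQ_2$, except with probability $2m_0se^{-c\kappa}$.

Third, every expert agrees with the correct answers on $\cQ_2$ more often than every non-expert, except with probability $2n\exp(-cm_0\lambda^2s)$.

Finally, the majority vote of $\cE$ on a given question is correct, except with probability $2se^{-c\kappa}$.
For large $C_0$, the four error probabilities sum to at most $n^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graphupper}}
\begin{proof}
Under \eqref{eq:R}, we have $\pex\le2\log^2s/s$ and $k=\kappa s/(\lambda s)^2\ge s/(4\log^3s)$.
So, if $s_0$ is large, both definitions of $\beta$ satisfy
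\[
\beta\le\min\{\kappa,\ k,\ 1/\pex,\ \sqrt s\}.
\]

\emph{Step 1: the set $\cE$ qualifies.}
Fix $u\in\cE$, and let $Z_q=\sum_{v\in\cE\setminus\{u\}}(\one\{l_{vq}=l_{uq}\}-1/s)$.
Then $\E Z_q=(k-1)\mu$ and $\E Z_q-Z_q\le2k\pex$.
Given $l_{uq}$, the summands are independent with mean $\lambda(\one\{l_{uq}=a_q\}-1/s)$.
Hence $\E Z_q^2\le k(1/s+\lambda^2)+k^2\lambda^2\pex$.
Bernstein's inequality, applied to $-Z_q$, gives
\[
\Pr\Bigl[\sum_qZ_q<\tfrac34(k-1)m\mu\Bigr]\le\exp\Bigl(-\frac{cm\lambda^2}{1/\kappa+1/k+\pex}\Bigr)\le e^{-cm\lambda^2\beta/3}\le n^{-10}.
\]

\emph{Step 2: a variance bound.}
Let $w(S)$ be the sum of $w$ over the unordered pairs in $S$, and let $\bar N_{qb}(S)=N_{qb}(S)-|S|/s$. Then
\begin{equation}\label{eq:V}
V(S):=\sum_{q,b}\bar N_{qb}(S)^2=|S|m(1-1/s)+2w(S).
\end{equation}
The matrix $\Gamma=(\tau(u,v)-m/s)_{u,v\in\cE}$, with $\tau(u,u)=m$, is a sum of $m$ independent Gram matrices of trace at most $k$.
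Moreover, $\|\E\Gamma\|\le m(1+k\lambda^2)$.
Put $U=mk^2\lambda^2s/\beta$.
Each of $mk$, $mk^2\lambda^2$, and $k^2\log n$ is at most $U$; for the last, use $\log n\le m\lambda^2\beta$ and $\beta^2\le s$.
By the matrix Chernoff bound and Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:VA}
V(A)\le k\|\Gamma\|\le500U\qquad\text{for all }A\subseteq\cE.
\end{equation}

\emph{Step 3: adding non-experts.}
Fix $A\subseteq\cE$ and a set $B=\{v_1,\dots,v_j\}$ of $j\ge1$ non-experts with $|A|+j\le k$.
Let $S_i=A\cup\{v_1,\dots,v_i\}$, $W_i=w(S_i)-w(A)$, and $t=j(k-1)m\mu/4$.
We claim that
\begin{equation}\label{eq:add}
\Pr[W_j\ge t\text{ and \eqref{eq:VA} holds}]\le2n^{-10j}.
\end{equation}

Call a question \emph{heavy} for a set if more than $k/\beta$ of its members give the same answer.
Let $H_i$ be the number of heavy questions for $S_i$, and let $h=m\lambda^2\sqrt s$.
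If $\beta\le1$, no question is heavy.
Under \eqref{eq:R}, we have $e\beta\pex\le s^{-1/2}$.
With $r=\lceil k/\beta\rceil$, a question is therefore heavy for $S_j$ with probability at most
$s\binom kr\pex^r\le s(e\beta\pex)^r\le se^{-2k}$.
Since $\lambda^2\ge1/(ks)$ in this case,
\[
\Pr[H_j>h]\le(e\,\E H_j/h)^h\le\bigl(eks^{3/2}e^{-2k}\bigr)^h\le e^{-kh}\le n^{-10j}.
\]

Now condition on answers of the experts for which \eqref{eq:VA} holds.
Reveal the answers of $v_1,\dots,v_j$ one worker at a time, and stop as soon as $W_i\ge t$ or $H_i>h$.
Before stopping, \eqref{eq:V} gives $V(S_i)\le V(A)+km+2t\le502U$.
The next increment is $W_{i+1}-W_i=\sum_q\bar N_{qb_q}(S_i)$, where the answers $b_q$ of $v_{i+1}$ are independent and uniform.

Let $\eta=1/(64\cdot502)$ and $\theta=\eta\beta/k$.
We can have $\theta\bar N_{qb}(S_i)>1$ only on a heavy question, and then for at most $\beta$ answers $b$.
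Each of these satisfies $e^{\theta\bar N_{qb}(S_i)}\le e^\beta=s^{1/4}$.
Using $e^z\le1+z+z^2$ for $z\le1$ and $\sum_b\bar N_{qb}=0$, we find that, before stopping,
\[
\log\E\bigl[e^{\theta(W_{i+1}-W_i)}\bigm|\text{past}\bigr]
\le\frac{\theta^2V(S_i)}s+H_i\beta s^{-3/4}
\le\frac{\eta\beta m\lambda^2}{64}+\frac{\eta\beta m\lambda^2}{64}
\le\frac{\theta t}{2j}.
\]
The middle inequality uses $H_i=0$ if $\beta\le1$, and otherwise $H_i\le h$ and $s\ge s_0$.
The last uses $t\ge jkm\lambda^2/16$.

So the stopped process $\exp(\theta W_i-i\theta t/(2j))$ is a supermartingale.
If $W_j\ge t$ and $H_j\le h$, then the process stops with $W_i\ge t$, because $H_i$ is nondecreasing.
This has probability at most $e^{-\theta t/2}\le\exp(-\eta\beta m\lambda^2j/32)\le n^{-10j}$, which proves \eqref{eq:add}.

\emph{Step 4: no other set qualifies.}
There are at most $n^{2j}$ sets $S$ of size $k$ for which $B=S\setminus\cE$ has $j\ge1$ elements.
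For each of them, apply \eqref{eq:add} with $A=S\cap\cE$ and with $A=\emptyset$.
If \eqref{eq:VA} holds and neither bad event occurs, then
\[
\sum_{u\in B}\ \sum_{v\in S\setminus\{u\}}w(u,v)=\bigl(w(S)-w(S\cap\cE)\bigr)+w(B)<2t=\tfrac12j(k-1)m\mu,
\]
so $S$ does not qualify.
The total error probability is at most $kn^{-10}+0.01+\sum_{j\ge1}4n^{-8j}<0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fulllower}}
\begin{proof}
Reveal a uniformly chosen set $\cE'$ of $k-1$ experts.
The last expert $u$ is uniform among $n-k+1\ge3$ workers.
Let $I_0$ be the KL divergence, for the answers to one question, of the model with expert set $\cE'\cup\{u\}$ from the model with expert set $\cE'$.
The mutual information between $u$ and all the answers is at most $mI_0$.
By Fano's inequality, success requires
\begin{equation}\label{eq:fano}
mI_0\ge0.9\log(n-k+1)-\log2\ge\tfrac14\log(n-k+1).
\end{equation}
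It remains to show that $I_0\le I$.

Revealing the correct answer can only increase the divergence.
So $I_0$ is at most the divergence of an expert's answer from a uniform one, which is at most $\min\{\lambda^2s,\ \pex\log(\pex s)\}$.

For the third bound, let $l_v$ be the answer of $v$, and put
\[
L_b=\prod_{v\in\cE'}\bigl(1-\lambda+\lambda s\one\{l_v=b\}\bigr),\qquad \bar L=\frac1s\sum_bL_b.
\]
Given the answers of $\cE'$, the posterior law of the correct answer is $\nu(b)=L_b/(s\bar L)$.
If $u$ is an expert, her answer then has the law $(1-\lambda)/s+\lambda\nu(\cdot)$.
Write $\E_0$ for the expectation under uniform answers, with respect to which the answers of $\cE'$ have density $\bar L$.
Bounding KL by $\chi^2$ gives
\begin{equation}\label{eq:I0}
I_0\le\lambda^2\,\E\Bigl[s\sum_b\nu(b)^2-1\Bigr]=\lambda^2\,\E_0\Bigl[\frac1{s\bar L}\sum_b(L_b-\bar L)^2\Bigr].
\end{equation}
Let $\lambda\le1/2$.
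The inequality of arithmetic and geometric means, together with $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, gives
\[
\bar L\ge\bigl((1+\lambda(s-1))^{1/s}(1-\lambda)^{1-1/s}\bigr)^{k-1}\ge e^{-\kappa}.
\]
Also $\sum_b(L_b-\bar L)^2\le\sum_b(L_b-1)^2$, and $\E_0(L_b-1)^2=(1+\lambda^2(s-1))^{k-1}-1\le e^\kappa-1$.
Hence $I_0\le\lambda^2e^\kappa(e^\kappa-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
Let $2\le k\le n/2$.
Theorems~\ref{thm:graphupper} and~\ref{thm:fulllower} give $\mg/\mf\le CI/(\beta\lambda^2)$.
If \eqref{eq:R} holds, the choice $I=\lambda^2s$ gives $I/(\beta\lambda^2)=4s/\log s$.
If $\kappa\le1$, then $\lambda\le1/2$ and $\beta=\kappa$, and the third choice of $I$ gives $I/(\beta\lambda^2)\le5$.
In all remaining cases $\beta=1$, and one of the following applies.
\begin{itemize}
\item If $s<s_0$, then $I=\lambda^2s\le s_0\lambda^2$.
\item If $\kappa<\frac14\log s$, then $\lambda\le1/2$, and $I=\lambda^2e^\kappa(e^\kappa-1)\le\lambda^2\sqrt s$.
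\item If $s\ge s_0$ and $\lambda s>\log^2s$, then $\pex\le2\lambda$, and $I=\pex\log(\pex s)\le2\lambda\sqrt{2\lambda s}\le3\lambda^2s/\log s$.
\end{itemize}
This proves the upper bound on the ratio.

Now take the parameters of the example, so that $\kappa=k/s=\Theta(\log s)$ and $\log n=\Theta(\log s)$.
For $C_1$ large enough, Theorem~\ref{thm:fullupper} applies.
Together with Theorem~\ref{thm:fulllower} for $I=\lambda^2s$, it gives $\mf=\Theta(s\log s)$.
Condition \eqref{eq:R} holds for large $s$, so $\mg=O(s^2)$.

With $\epsilon=1/10$ and $s$ large, the first three conditions in \eqref{eq:H} hold.
Moreover, $n^{2+\epsilon}/s\le s^{13/8}$ and $\log n/(\kappa\lambda^2)=\Theta(s^2)$.
So Theorem~\ref{thm:graphlower} applies whenever $s^{13/8}\le m\le cs^2$, and part (i) gives $\mg=\Omega(s^2)$.
This proves the lower bound on the ratio for large $s$.
For bounded $s$, it follows from $\mg\ge\mf$.

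Finally, if $n=\lfloor s^{5/4}\rfloor$, then $k\le n^{9/10}$ for large $s$.
The two claims on accuracy follow from Theorem~\ref{thm:graphlower}(iii) and Theorem~\ref{thm:fullupper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:allm}}
\begin{proof}
Let $\eta=\alpha/4$, $\psi(z)=z\log z-z+1$, and $k=\lfloor(1-\eta)s\log s/\psi(2)\rfloor$.
Then $\kappa=k/s\ge\log s$ for large $s$.
We will use $\log2\le1.8\,\psi(2)$.

\emph{The algorithm.}
Call an answer to a question \emph{popular} for a worker if at least $(2-\eta)\kappa$ other workers give it.
Output the $k$ workers whose own answers are popular most often.

The expected number of other workers giving the correct answer is $(2-o(1))\kappa$, so this answer is popular with probability $1-o(1)$.
For a fixed wrong answer, the expected number is at most $n/s=\kappa+1$.
Since $\psi(2-\eta)\ge\psi(2)-\eta\log2\ge(1-1.8\eta)\psi(2)$, the Chernoff bound shows that it is popular with probability at most
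\[
\exp\bigl(-\kappa(\psi(2-\eta)-o(1))\bigr)\le s^{-1+3\eta}.
\]
Denote this last probability by $f_1$ if the worker under consideration is an expert, and by $f_0$ otherwise.
We have $f_1\ge f_0$, because in the first case the other workers include one more non-expert.

An expert's own answer is thus popular with probability at least $\pex(1-o(1))+(1-\pex)f_0$.
A non-expert's own answer is popular with probability at most $1/s+(1-1/s)f_0$.
The two probabilities differ by at least $(1-o(1))/s$, and both are at most $3s^{-1+3\eta}$.
The questions are independent, so Bernstein's inequality bounds the probability of an error by $2n\exp(-cms^{-1-3\eta})$.
This is $o(1)$ for $m\ge s^{1+\alpha}$.

\emph{Few questions.}
We use the notation from the proof of Theorem~\ref{thm:fulllower}, and write $a$ for the correct answer.
By \eqref{eq:I0}, we have $I_0\le\frac1s\E\sum_b\nu(b)^2=\frac1s\E\nu(a)$.
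By symmetry we may fix $a$, and then the answers of $\cE'$ have density $L_a$.
For every $M>0$,
\[
\E\nu(a)\le\Pr[L_a>M]+M\,\E_0\nu(a)=\Pr[L_a>M]+M/s.
\]
Let $N$ be the number of workers in $\cE'$ who answer correctly, so that $\E N\le2\kappa$.
Put $\gamma=\eta^2/96$.
The Chernoff bound gives $\Pr[N>(2+\eta/4)\kappa]\le e^{-\gamma\kappa}\le s^{-\gamma}$.
If $N\le(2+\eta/4)\kappa$, then
\[
\log L_a\le N\log2-\frac{k-1-N}s\le(1+0.45\eta)\psi(2)\kappa+o(1)\le(1-\eta/2)\log s.
\]
Taking $M=s^{1-\eta/2}$ gives $I_0\le2s^{-1-\gamma}$.
By \eqref{eq:fano}, no algorithm at all succeeds for $m\le s^{1+\gamma}$ when $s$ is large.

\emph{More questions.}
Take $\epsilon=\gamma/2$.
For large $s$, the first three conditions in \eqref{eq:H} hold, and $n^{2+\epsilon}/s\le s^{1+\gamma}$.
The upper limit on $m$ in \eqref{eq:H} is at least a positive constant, depending on $\alpha$, times $s^2$.
Theorem~\ref{thm:graphlower}(i) excludes a successful graph algorithm for every $m$ between $s^{1+\gamma}$ and this limit.
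\end{proof}

\end{document}
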